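# Almost Perfect Product-State Codes for Classical Messages under a Bounded Fraction of Adversarial Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classical message is stored in $n$ quantum systems of dimension $q$. An adversary who knows the codeword applies any linear combination of errors, each acting on at most $t$ systems. We show that, for every fixed decoding error $\epsilon\in(0,1)$, the classical Hamming bound gives the largest number of messages up to a constant factor, for all large $n$ and all $t\le\tau n$. The constant $\tau>0$ depends only on $q$. It can be taken to be $0.07$ for qubits, and it tends to $1/2$ as $q$ grows. The converse covers entangled codewords, while the codes need only non-orthogonal product states and a collective measurement. For $t$ proportional to $n$ and $\epsilon<1/2$, every classical code is exponentially smaller. If the adversary must act on a single set of $t$ qubits, product-state codes come within a polynomial factor of the Hamming bound, with vanishing error, for all $t\le n/3$. In that model, the best rate of reliable product-state qubit codes is positive for error fractions below $2\ln2-1\approx0.386$ and zero above it.

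## I. Introduction

Coding theory began with two models of noise. In Shannon's model [1] errors are random, and the best rate is given by a volume argument. In Hamming's model [2] they are chosen by an adversary. The volume argument then says that a $q$-ary code of length $n$ correcting $t$ errors has at most $q^n/V$ words, where

$$V\triangleq\sum_{j=0}^{t}\binom nj(q-1)^j .\tag{1}$$

Codes of this size are called perfect, and they are rare. When $t$ is proportional to $n$, the Elias–Bassalygo bound shows that every code misses $q^n/V$ by an exponential factor [3]. Stronger converses are known [4], [5], but the best binary rate is not. Shannon's rate can be recovered by changing the problem: the decoder may output a list [6], the parties may share a secret key [7], or the adversary may have only a noisy view of the codeword [8].

Perfect codes were extended to general symmetric channels in [9]. Blasco Coll, Vazquez-Vilar and Fonollosa [10] carried the notion over to classical-quantum channels, replacing disjoint spheres by orthogonal projectors. Their examples concern noise acting on the whole block at once, and they left open the existence of such codes for other channels. For the memoryless depolarizing channel with product inputs, their projectors are Hamming spheres centered at arbitrary product states. There is a continuum of such spheres, so one may ask whether they can be packed more densely than classical ones.

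For random noise, the known gains from quantum codewords are small. Over the depolarizing channel at fixed error probability, they amount to at most $O(1)$ bits [11]. A strict gain from non-orthogonal product states over four uses of an erasure channel was found in [12].

Adversarial errors have been studied mostly for quantum messages, where allowing a small decoding error is known to help [13]–[15]. The closest result is due to Ma, Tan and Wright [16], who showed that Haar-random subspaces approximately attain the *quantum* Hamming bound. Used for classical messages on qubits with $t=\tau n$, their codes have rate $1-h_2(\tau)-\tau\log_23$ bits, with $h_2$ the binary entropy in bits. This is exponentially short of $2^n/V$. For classical-quantum channels with a jammer who knows the codeword, the capacity with a secret key was obtained in [17].

In this work we show that Hamming's bound has the right order of magnitude once the symbols are quantum states and a small decoding error is allowed. Let $M_{\rm c}(n,t,\epsilon)$ be the largest number of messages that can be decoded with error at most $\epsilon$ after any linear combination of errors of weight at most $t$. For qubits and fixed $\epsilon\in(0,1)$, we prove that

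$$\Bigl(\frac{\epsilon}{1-\epsilon}-o(1)\Bigr)\frac{2^n}{V}\;\le\;M_{\rm c}(n,t,\epsilon)\;\le\;\frac1{1-\epsilon}\,\frac{2^n}{V},\qquad 0\le t\le0.07\,n .\tag{2}$$

The encoder is deterministic, the adversary knows the codeword, the decoder outputs one message, and no key or entanglement is used. At $t=0.07n$ the optimal rate is therefore $1-h_2(0.07)\approx0.634$ bits per qubit. For comparison, the Gilbert–Varshamov rate is $0.416$, the rate from [16] is $0.523$, and the Elias–Bassalygo bound already limits classical codes to less than $0.614$. The analogue of (2) holds in dimension $q$ for a range of $t/n$ that tends to $[0,1/2)$ as $q\to\infty$. We also obtain wider ranges for errors confined to one unknown set of positions. All these codes come from random selection, and we do not give efficient decoders.

Section II develops the tools for discriminating subspaces. Section III defines the error models and proves the converse. Section IV constructs the codes under a single-letter condition, which Section V verifies for qubits and for large alphabets. Section VI lists the questions that remain.

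### A. Notation

Hilbert spaces are finite dimensional, and from here on logarithms are natural. The identity operator is $\mathbb 1$, and $\|\cdot\|$ and $\|\cdot\|_1$ are the operator and trace norms. For self-adjoint $A$, the spectral projector onto eigenvalues larger than $a$ is $\{A>a\}$. A decoder is a positive operator-valued measure (POVM), which may include a failure outcome. We write

$$H_q(x)\triangleq-x\log x-(1-x)\log(1-x)+x\log(q-1),$$

and we use the standard estimates

$$\frac{e^{nH_q(t/n)}}{n+1}\le V\le e^{nH_q(t/n)},\qquad t\le n/2.\tag{3}$$

Asymptotic statements refer to $n\to\infty$ with $q$ fixed.

## II. Discrimination of Subspaces

### A. Nearly Orthogonal Subspaces

Our decoders must succeed on every vector of a subspace. The square-root measurement [18] gives the following guarantee.

**Lemma 1.** *Let $G_1,\dots,G_M$ be projectors with $\|\sum_{l\ne m}G_mG_lG_m\|\le a$ for every $m$. Then there is a POVM such that $\langle v|\Pi_m|v\rangle\ge1/(1+a)$ for every $m$ and every unit vector $v$ in the range of $G_m$.*

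*Proof:* Let $S=\sum_lG_l$ and $\Pi_m=S^{-1/2}G_mS^{-1/2}$, with the inverse taken on the support of $S$. Since $G_m\ge|v\rangle\langle v|$, Jensen's inequality gives

$$\langle v|\Pi_m|v\rangle\ge\langle v|S^{-1/2}|v\rangle^2\ge\langle v|S|v\rangle^{-1}\ge(1+a)^{-1}.\qquad\blacksquare$$

We control such norms with the operator Chernoff bound of Ahlswede and Winter [19], in the form given by Tropp [20].

**Lemma 2 (Matrix Chernoff bound).** *Let $Y_l$ be finitely many independent positive semidefinite operators in dimension $r$, with $\|Y_l\|\le b$ and $\|\sum_l\mathbb EY_l\|\le\mu$. Then $Y=\sum_lY_l$ satisfies*

$$\mathbb E\|Y\|\le2\mu+b\log r,\tag{4}$$

$$\Pr\bigl[\|Y\|>(1+2\delta)\mu\bigr]\le r\,e^{-\delta^2\mu/b},\qquad0<\delta\le1.\tag{5}$$

*Proof:* By [20, Lemmas 3.4 and 5.8], $\mathbb E\,e^{\delta\|Y\|/b}\le r\exp\bigl((e^\delta-1)\mu/b\bigr)$ for all $\delta>0$. Jensen's inequality with $\delta=1$ gives (4). Markov's inequality and $e^\delta-1\le\delta+\delta^2$ give (5). $\blacksquare$

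### B. Unions of Subspaces

Two unions of subspaces can be distinguishable even when their linear spans intersect. The next result covers this situation. It is used only for localized errors, and the proof of (2) does not depend on it.

Let $\mathcal X$ be a finite set. To each $x\in\mathcal X$ we attach a projector $P_x$ on $\mathcal H$ and nonzero projectors $U_{x,1},\dots,U_{x,J}\le P_x$. Let $\mathcal S_x$ be the convex hull of the states supported on a single $U_{x,j}$. For $K\ge0$, define

$$\|K\|_x\triangleq\max_{\rho\in\mathcal S_x}\operatorname{tr}(\rho K)=\Bigl\|\bigoplus_{j=1}^JU_{x,j}KU_{x,j}\Bigr\|.\tag{6}$$

We call $x$ and $y$ *$\eta$-separated* if $\|\sqrt\rho\sqrt\sigma\|_1\le\eta$ for all $\rho\in\mathcal S_x$ and $\sigma\in\mathcal S_y$.

**Theorem 1 (Packing with pairwise tests).** *Let $0<\eta<1$ and $\Lambda=\max\{1,\log(J\dim\mathcal H)\}$. Let $X,X'$ be independent and identically distributed on $\mathcal X$. Suppose that $\mathbb EP_X\le\beta\mathbb 1$, and that $X,X'$ fail to be $\eta$-separated with probability at most $\gamma$. If*

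$$2M\beta\le\eta^3\qquad\text{and}\qquad12M\gamma\le1,\tag{7}$$

*then there are $x_1,\dots,x_M$ and a POVM such that $\operatorname{tr}(\rho\,\Pi_m)\ge1-136\Lambda\sqrt\eta$ for all $m$ and all $\rho\in\mathcal S_{x_m}$.*

The idea of combining a volume condition with pairwise tests is due to Csiszár and Körner [21], who used it for classical arbitrarily varying channels. Here the tests do not commute with the projectors, so we first compress each test to the part where two projectors overlap.

*Proof:*

*1) Decomposition of a pair.* For any $x,y$, let

$$L_{xy}\triangleq\{P_xP_yP_x>\eta^2\},\qquad R_{xy}\triangleq P_x-L_{xy}.$$

The singular value decomposition of $P_xP_y$ gives $L_{xy}P_y=P_xL_{yx}$. Hence $L_{xy}R_{yx}=R_{xy}L_{yx}=0$, and

$$P_xP_y=L_{xy}L_{yx}+R_{xy}R_{yx},\qquad\|R_{xy}R_{yx}\|\le\eta.\tag{8}$$

Suppose that $x,y$ are $\eta$-separated. For $\rho\in\mathcal S_x$ and $\sigma\in\mathcal S_y$, put $A=L_{xy}\rho L_{xy}$ and $B=L_{yx}\sigma L_{yx}$. The polar decomposition and (8) yield

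$$\|\sqrt A\sqrt B\|_1=\|\sqrt\rho\,L_{xy}L_{yx}\sqrt\sigma\|_1\le\|\sqrt\rho\sqrt\sigma\|_1+\eta\le2\eta .$$

The Powers–Størmer inequality [22] states that $\operatorname{tr}(\sqrt A-\sqrt B)^2\le\|A-B\|_1$. It follows that

$$\min_{0\le Q\le\mathbb 1}\bigl[\operatorname{tr}A(\mathbb 1-Q)+\operatorname{tr}BQ\bigr]=\tfrac12\bigl(\operatorname{tr}A+\operatorname{tr}B-\|A-B\|_1\bigr)\le\operatorname{tr}\sqrt A\sqrt B\le2\eta .$$

The objective is affine in $Q$ and in $(\rho,\sigma)$, and both range over compact convex sets. By the minimax theorem, one $Q$ works for all $(\rho,\sigma)$. Fix such a test for each unordered separated pair, and write $Q_{xy}=Q$ and $Q_{yx}=\mathbb 1-Q$. Define

$$K_{xy}\triangleq L_{xy}Q_{yx}L_{xy}+R_{xy}R_{yx}R_{xy},$$

and set $K_{xy}=0$ for pairs that are not separated. Since $R_{xy}R_{yx}R_{xy}$ is the part of $P_xP_yP_x$ with eigenvalues at most $\eta^2$,

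$$K_{xy}\le\eta^{-2}P_xP_yP_x,\qquad L_{xy}\le\eta^{-2}P_xP_yP_x,\qquad\|K_{xy}\|_x\le2\eta+\eta^2\le3\eta.\tag{9}$$

For a separated pair, let $v$ and $w$ be unit vectors in the ranges of $P_x$ and $P_y$. By (8),

$$\langle v|w\rangle=\langle v|R_{xy}R_{yx}|w\rangle+\langle v|L_{xy}Q_{yx}L_{yx}|w\rangle+\langle v|L_{xy}Q_{xy}L_{yx}|w\rangle .$$

We apply the Cauchy–Schwarz inequality. As $\|R_{yx}w\|^2+\|L_{yx}w\|^2=1$, the first two terms together have modulus at most $\langle v|K_{xy}|v\rangle^{1/2}$. The third has modulus at most $\|L_{xy}v\|\,\langle w|K_{yx}|w\rangle^{1/2}$. Therefore

$$|\langle v|w\rangle|^2\le2\langle v|K_{xy}|v\rangle+2\langle v|L_{xy}|v\rangle\langle w|K_{yx}|w\rangle.\tag{10}$$

*2) Choice of the code.* Draw $X_1,\dots,X_{2M}$ independently, and put

$$K_m=\sum_{l\ne m}K_{X_mX_l},\qquad L_m=\sum_{l\ne m}L_{X_mX_l}.$$

Given $X_m$, each sum has independent terms. By (7) and (9), each has mean at most $\eta\mathbb 1$. We apply (4), using the direct sum (6) for $K_m$, and obtain

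$$\mathbb E\|K_m\|_{X_m}\le5\eta\Lambda,\qquad\mathbb E\|L_m\|\le3\Lambda.$$

Call $m$ *good* if $X_m$ is separated from every other $X_l$, $\|K_m\|_{X_m}\le30\eta\Lambda$, and $\|L_m\|\le18\Lambda$. Each of the three conditions fails with probability at most $1/6$. Some realization therefore has at least $M$ good indices, and we keep $M$ of them.

*3) Decoder.* Let $G_m=P_{X_m}-\{K_m>\sqrt\eta\}$. This is a projector, because $K_m$ is supported on the range of $P_{X_m}$. For $\rho\in\mathcal S_{X_m}$, Markov's inequality gives

$$\operatorname{tr}\rho(\mathbb 1-G_m)\le30\Lambda\sqrt\eta .$$

Let $v$ be a unit vector in the range of $G_m$. Maximize (10) over unit vectors $w$ in the range of $G_l$, and sum over the retained indices $l\ne m$. This gives

$$\sum_{l\ne m}\|G_lv\|^2\le2\langle v|K_m|v\rangle+2\sqrt\eta\,\langle v|L_m|v\rangle\le38\Lambda\sqrt\eta .$$

Take the POVM of Lemma 1 and write $E=\mathbb 1-\Pi_m$, so that $\|G_mEG_m\|\le38\Lambda\sqrt\eta$. Since $E\le2G_mEG_m+2(\mathbb 1-G_m)$, we conclude that $\operatorname{tr}(\rho E)\le(76+60)\Lambda\sqrt\eta$. $\blacksquare$

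## III. Adversarial Errors and the Hamming Bound

Let $\mathcal H=(\mathbb C^q)^{\otimes n}$. For a set $T$ of positions, let $\mathcal B_T(\psi)$ be the subspace of vectors $E\psi$ with $E$ acting only on $T$. The *sphere* of radius $t$ around $\psi$ is

$$\mathcal B_t(\psi)\triangleq\operatorname{span}\bigcup_{|T|\le t}\mathcal B_T(\psi).$$

**Definition 1.** A code consists of unit vectors $\psi_1,\dots,\psi_M\in\mathcal H$ and a POVM $\{\Pi_m\}$. It corrects $t$ *coherent errors* with error $\epsilon$ if

$$\langle\varphi|\Pi_m|\varphi\rangle\ge1-\epsilon\tag{11}$$

for every $m$ and every unit vector $\varphi\in\mathcal B_t(\psi_m)$. It corrects $t$ *localized errors* with error $\epsilon$ if (11) holds for every $m$ and every unit vector $\varphi\in\bigcup_{|T|\le t}\mathcal B_T(\psi_m)$.

Coherent errors form the usual error space of quantum coding theory, and they include localized errors. The first guarantee covers every channel whose Kraus operators are linear combinations of operators of weight at most $t$. The channel may depend on the message, and the adversary may postselect.

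We denote by $M_{\rm c}(n,t,\epsilon)$ the largest size of a code for coherent errors, with *arbitrary* codewords. We denote by $M_{\rm loc}(n,t,\epsilon)$ the largest size of a code for localized errors, with *product* codewords.

For a product state $u=u_1\otimes\dots\otimes u_n$, the projector onto $\mathcal B_t(u)$ is

$$P_u=\sum_{|T|\le t}\ \bigotimes_{i\in T}\bigl(\mathbb 1-|u_i\rangle\langle u_i|\bigr)\otimes\bigotimes_{i\notin T}|u_i\rangle\langle u_i| ,\tag{12}$$

and it has rank $V$. These are the projectors in the definition of perfect codes in [10], for the memoryless depolarizing channel and the maximally mixed auxiliary state.

*Example 1:* Suppose that all codewords belong to the computational basis and $\epsilon<1/2$. No string can then lie within distance $t$ of two codewords. Conversely, minimum distance $2t+1$ makes the spheres orthogonal. For such codewords, both models are exactly Hamming's problem.

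*Example 2:* Let $q=2$ and $\epsilon=0$, and let the codewords be product states. Any two of them must be orthogonal in at least $2t+1$ positions, since otherwise $t$ replacements in each would make them non-orthogonal. Label the qubit states with bits so that orthogonal states get opposite labels. This produces a binary code of the same size and of distance at least $2t+1$. Exactly perfect product codes on qubits thus exist only for the parameters of classical perfect codes, and a positive $\epsilon$ is essential below.

**Theorem 2 (Hamming bound).** *For all $n$, $t$ and $\epsilon<1$,*

$$\max\bigl\{M_{\rm c}(n,t,\epsilon),\,M_{\rm loc}(n,t,\epsilon)\bigr\}\le\frac1{1-\epsilon}\,\frac{q^n}V .$$

*Proof:* A leading-term argument shows that $\dim\mathcal B_t(\psi)\ge V$ for every $\psi\ne0$. Relabel the local bases so that $\langle0^n|\psi\rangle\ne0$. For a string $x$ of weight at most $t$, let $E_x=\bigotimes_{i:x_i\ne0}|x_i\rangle\langle0|$, acting as the identity elsewhere. Then $E_x\psi$ equals $\langle0^n|\psi\rangle\,|x\rangle$ plus a combination of strings of larger weight. These $V$ vectors are linearly independent.

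In the coherent model, (11) therefore holds for $V$ orthonormal vectors. The same is true in the localized model for a product codeword, by (12). In both cases $\operatorname{tr}\Pi_m\ge(1-\epsilon)V$, while $\sum_m\operatorname{tr}\Pi_m\le q^n$. $\blacksquare$

The proof shows that product states have the smallest possible spheres. We next show that these spheres can be packed almost as densely as their dimension allows.

## IV. Almost Perfect Codes

### A. Distances Between Product States

For unit vectors $a,b\in\mathbb C^q$, let $F(a,b)=|\langle a|b\rangle|$, and let $D(a,b)=\sqrt{1-F(a,b)^2}$ be their trace distance. Define

$$d_{\rm c}(a,b)\triangleq1-F(a,b),\qquad d_{\rm loc}(a,b)\triangleq\frac{2D(a,b)}{1+D(a,b)} .$$

We extend both functions to product states by summing over the positions. On the computational basis, both reduce to the Hamming distance.

**Lemma 3.** *If product states $u,v$ satisfy $d_{\rm c}(u,v)\ge2t+\xi n$ with $\xi>0$, then $\|P_uP_v\|\le e^{-\xi^2n/8}$.*

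*Proof:* The hypothesis implies $2t\le n$ and $\xi\le1$. Put $a=\xi/4$, $p_i=\mathbb 1-|u_i\rangle\langle u_i|$ and $p_i'=\mathbb 1-|v_i\rangle\langle v_i|$. Let $C_u=\bigotimes_i(\mathbb 1-ap_i)$, and define $C_v$ in the same way. By (12), $\|P_uC_u^{-1}\|\le(1-a)^{-t}$, and likewise for $v$.

The largest eigenvalue of $|u_i\rangle\langle u_i|+|v_i\rangle\langle v_i|$ is $1+F(u_i,v_i)$. Hence $p_i+p_i'\ge d_{\rm c}(u_i,v_i)\mathbb 1$, and

$$\|(\mathbb 1-ap_i)(\mathbb 1-ap_i')\|\le1-a\,d_{\rm c}(u_i,v_i)+a^2 .$$

Using $-\log(1-a)\le a+a^2$, we obtain

$$\|P_uP_v\|\le(1-a)^{-2t}\|C_uC_v\|\le\exp\bigl(-a(d_{\rm c}(u,v)-2t)+2na^2\bigr)\le e^{-\xi^2n/8}.\qquad\blacksquare$$

For localized errors, let $\mathcal S_u$ be the convex hull of the states supported on a single $\mathcal B_T(u)$ with $|T|\le t$. This is the setting of Section II-B, with $J\le2^n$.

**Lemma 4.** *If product states $u,v$ satisfy $d_{\rm loc}(u,v)\ge2t+\xi n$ with $\xi>0$, then they are $2e^{-\xi^2n/16}$-separated.*

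*Proof:* Write $D_i=D(u_i,v_i)$ and $d=d_{\rm loc}(u,v)$. At position $i$, apply the Helstrom test, which accepts $u_i$ with probability $(1+D_i)/2$ and $v_i$ with probability $(1-D_i)/2$. If $D_i=0$, toss a fair coin. Assign the score $w_i=2/(1+D_i)\le2$ on acceptance and $0$ otherwise. The mean score is $1$ on $u_i$, and it is $w_i-1=1-d_{\rm loc}(u_i,v_i)$ on $v_i$.

On a state in $\mathcal B_T(u)$, the scores outside $T$ are independent. Their sum has mean at least $n-t$ and is a lower bound on the total score. On a state in $\mathcal B_T(v)$, the total score is at most $\sum_{i\in T}w_i$ plus the independent scores outside $T$. This upper bound has mean $n-d+|T|\le n-d+t$.

Now compare the total score with $n-d/2$. By Hoeffding's inequality, both error probabilities are at most $e^{-\xi^2n/8}$. This extends to $\mathcal S_u$ and $\mathcal S_v$ by convexity. The claim follows because a measurement cannot decrease $\|\sqrt\rho\sqrt\sigma\|_1$. $\blacksquare$

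A *signal ensemble* is a finitely supported distribution $\nu$ on unit vectors of $\mathbb C^q$ with $\mathbb E|a\rangle\langle a|=\mathbb 1/q$. If $u\sim\nu^n$, then (12) gives

$$\mathbb EP_u=\beta\,\mathbb 1,\qquad\beta\triangleq V/q^n.\tag{13}$$

**Definition 2.** Let $d$ be $d_{\rm c}$ or $d_{\rm loc}$. A number $\tau\in(0,1/2)$ is *admissible for $d$* if there are a signal ensemble $\nu$ and $s>0$ such that

$$qZ(s)<1\qquad\text{and}\qquad2s\tau+\log\bigl(qZ(s)\bigr)<H_q(\tau),\tag{14}$$

where $Z(s)\triangleq\mathbb E\,e^{-s\,d(a,b)}$ for independent $a,b\sim\nu$.

**Lemma 5.** *Let $\tau$ be admissible for $d$, with ensemble $\nu$. There are $\xi>0$ and $0<c\le\xi^2/4$ such that, for all large $n$, all $0\le t\le\tau n$ and independent $u,v\sim\nu^n$,*

$$\beta\le e^{-cn},\qquad\Pr\bigl[d(u,v)<2t+\xi n\bigr]\le e^{-cn}\beta.\tag{15}$$

*Proof:* The function $f(x)=2sx+\log(qZ(s))-H_q(x)$ is convex, and by (14) it is negative at $0$ and at $\tau$. Thus $f\le-2c_0$ on $[0,\tau]$ for some $c_0>0$. Put $\xi=c_0/s$. Markov's inequality and (3) give

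$$\Pr\bigl[d(u,v)<2t+\xi n\bigr]\le e^{s(2t+\xi n)}Z(s)^n\le(n+1)e^{-c_0n}\beta .$$

Also $\beta\le e^{-n(\log q-H_q(\tau))}$ by (3). Any sufficiently small $c$ now works. $\blacksquare$

This is the step that needs non-orthogonal states. Two uniform classical strings are within distance $2t$ with probability at least $\beta$, and exponentially more when $t$ is proportional to $n$. Removing close pairs then leaves only the Gilbert–Varshamov rate. Under (15), a list of $1/\beta$ random product states has almost no members with a close neighbor.

### B. Coherent Errors

**Theorem 3 (The Hamming bound is tight up to a constant factor).** *Let $\tau$ be admissible for $d_{\rm c}$, and fix $\epsilon\in(0,1)$.*

*(a) Uniformly over $0\le t\le\tau n$,*

$$\Bigl(\frac\epsilon{1-\epsilon}-o(1)\Bigr)\frac{q^n}V\le M_{\rm c}(n,t,\epsilon)\le\frac1{1-\epsilon}\,\frac{q^n}V .$$

*(b) For $t=\lfloor\tau n\rfloor$, every rate below $\log q-H_q(\tau)$ is achievable against coherent errors with exponentially small error.*

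*(c) For all large $n$ and all $t\le\tau n$, there is a code with*

$$M\ge\frac{\epsilon^2}{600\,n\log q}\,\frac{q^n}V$$

*whose decoder, under $t$ coherent errors, never outputs a wrong message and declares failure with probability at most $\epsilon$.*

*In all three parts, the codewords can be taken to be product states over the support of the ensemble in Definition 2.*

*Proof:*

*1) Choice of the code.* Take $\nu,\xi,c$ from Lemma 5, and let $e^{-cn/2}\le\alpha\le n$. Draw $N=\lfloor\alpha/\beta\rfloor$ independent codewords $u^1,\dots,u^N$ from $\nu^n$, and write $P_m=P_{u^m}$. By (15), $N=(1-o(1))\alpha/\beta$. Call $m$ *clean* if

$$\Bigl\|\sum_{l\ne m}P_mP_lP_m\Bigr\|\le\Bigl(1+\frac2n\Bigr)\alpha.\tag{16}$$

Fix $m$. For $l\ne m$, let $Y_l=P_mP_lP_m$ if $d_{\rm c}(u^m,u^l)\ge2t+\xi n$, and let $Y_l=0$ otherwise. By (15), the sum in (16) differs from $\sum_lY_l$ with probability at most $N\beta e^{-cn}\le ne^{-cn}$.

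Given $u^m$, the operators $Y_l$ are independent. Their means sum to at most $\alpha\mathbb 1$ by (13), and their norms are at most $e^{-\xi^2n/4}\le e^{-cn}$ by Lemma 3. We apply (5) with $\delta=1/n$ and find

$$\Pr[m\text{ is not clean}]\le ne^{-cn}+q^n\exp\bigl(-e^{cn/2}/n^2\bigr)=o(1),$$

uniformly in $t$ and $\alpha$. By Markov's inequality, with probability $1-o(1)$ the set $\mathcal G$ of clean indices satisfies

$$|\mathcal G|\ge(1-o(1))\,\alpha/\beta.\tag{17}$$

*2) Parts (a) and (b).* Keep the clean codewords. By Lemma 1 and (16), they can be decoded with success probability at least $1/(1+(1+2/n)\alpha)$ on every vector of every sphere. The choice $(1+2/n)\alpha=\epsilon/(1-\epsilon)$ gives the lower bound in (a), and the upper bound is Theorem 2. For (b), take $\alpha=e^{-an}$ with $a>0$ arbitrarily small, and use (3).

*3) Joint near-orthogonality.* Put $\Lambda=n\log q$ and $\alpha=\epsilon^2/(576\Lambda)$. Let

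$$A:\bigoplus_{m\in\mathcal G}\mathcal B_t(u^m)\to\mathcal H$$

be the map that adds the components. Then $A^\dagger A=\mathbb 1+\Gamma$, where $\Gamma$ has zero diagonal blocks and off-diagonal blocks $P_mP_l$. We bound $\|\Gamma\|$ by decoupling, as is done for random subdictionaries in [23].

For $I\subseteq\{1,\dots,N\}$, let $\Gamma_I$ keep only the blocks with row in $I$ and column outside $I$. Then $\Gamma$ is four times the average of $\Gamma_I$ over all $I$. With $S_I=\sum_{m\in I}P_m$, we have

$$\|\Gamma_I\|^2=\bigl\|S_{I\cap\mathcal G}^{1/2}\,S_{\mathcal G\setminus I}^{1/2}\bigr\|^2\le\Bigl\|\sum_{l\in\mathcal G\setminus I}S_I^{1/2}P_lS_I^{1/2}\Bigr\| .\tag{18}$$

For $l\notin I$, let $Y_l'=S_I^{1/2}P_lS_I^{1/2}$ if this operator has norm at most $2\alpha$, and let $Y_l'=0$ otherwise. The norm in question equals $\|P_lS_IP_l\|$, which is at most $2\alpha$ when $l$ is clean. So (18) is at most $\|\sum_{l\notin I}Y_l'\|$.

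Given the codewords indexed by $I$, the $Y_l'$ are independent, and their means sum to at most $\alpha S_I$. Applying (4) to them, and then to $S_I$, gives

$$\mathbb E\|\Gamma_I\|^2\le2\alpha\,\mathbb E\|S_I\|+2\alpha\Lambda\le2\alpha(2\alpha+\Lambda)+2\alpha\Lambda\le8\alpha\Lambda .$$

Consequently $\mathbb E\|\Gamma\|\le4\sqrt{8\alpha\Lambda}\le\epsilon/2$. Thus $\|\Gamma\|\le\epsilon$ with probability at least $1/2$. For large $n$, some realization satisfies both this bound and (17), and it has the size claimed in (c).

*4) Decoder for part (c).* Since $A^\dagger A\ge(1-\epsilon)\mathbb 1$, the left inverse $B=(A^\dagger A)^{-1}A^\dagger$ satisfies $\|B\|^2\le1/(1-\epsilon)$. Let $E_m$ project onto the $m$-th summand, and set

$$\Pi_m=(1-\epsilon)B^\dagger E_mB .$$

These operators sum to at most $\mathbb 1$, and the remainder is the failure outcome. The map $B$ sends a unit vector of $\mathcal B_t(u^m)$ to its copy in the $m$-th summand. Outcome $m$ therefore has probability $1-\epsilon$, and every other message has probability zero. $\blacksquare$

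### C. Localized Errors

For larger $t$, random spheres may overlap strongly, and the preceding decoder no longer applies. If the errors are localized, Theorem 1 can be used in its place.

**Theorem 4.** *Let $\tau$ be admissible for $d_{\rm loc}$, and put $\epsilon_n=136\log(2q)/\sqrt n$. For all large $n$ and all $t\le\tau n$,*

$$\Bigl\lfloor\frac{q^n}{2n^9V}\Bigr\rfloor\le M_{\rm loc}(n,t,\epsilon_n)\le\frac1{1-\epsilon_n}\,\frac{q^n}V .$$

*Proof:* Apply Theorem 1 with $X\sim\nu^n$, the projectors (12), and $\eta=n^{-3}$. Here $\Lambda\le n\log(2q)$, and (13) gives the condition on $\mathbb EP_X$. By Lemmas 4 and 5, we may take $\gamma=e^{-cn}\beta$ for large $n$. Both conditions in (7) then hold for $M=\lfloor\eta^3/(2\beta)\rfloor$. The upper bound is Theorem 2. $\blacksquare$

## V. Qubit Codes and Large Alphabets

It remains to find admissible values of $\tau$. We may check (14) with the Haar measure in place of a signal ensemble. To see this, approximate the Haar measure weakly by finitely supported measures, and average each of them over the $q^2$ generalized Pauli operators. The results are signal ensembles that still converge to the Haar measure. Expectations of continuous functions of $(a,b)$ converge, so strict inequalities are preserved.

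### A. Qubits

**Proposition 1.** *For $q=2$, the value $0.07$ is admissible for $d_{\rm c}$, and $1/3$ is admissible for $d_{\rm loc}$. With the uniform ensemble on the six Pauli eigenstates, the values $0.069$ and $0.27$, respectively, are admissible.*

*Proof:* Under the Haar measure $F^2$ is uniform, so $F$ and $D$ both have density $2x$ on $[0,1]$. For $d_{\rm c}$,

$$Z(6)=\int_0^12x\,e^{-6(1-x)}\,dx=\frac{5+e^{-6}}{18}.$$

For $d_{\rm loc}$, we have $Z(2)=\int_0^1g(x)\,dx$ with $g(x)=2x\,e^{-4x/(1+x)}$. This function is increasing, since $g'/g=(1-x)^2/(x(1+x)^2)$. Hence

$$Z(2)\le\frac18\sum_{j=1}^8g(j/8)<0.248 .$$

For the six states, $Z(s)=(1+4e^{-s\kappa}+e^{-s})/6$, where $\kappa=1-1/\sqrt2$ for $d_{\rm c}$ and $\kappa=2(\sqrt2-1)$ for $d_{\rm loc}$. The following values verify (14).

| Ensemble | Distance | $s$ | $\tau$ | $2Z(s)\le$ | $2s\tau+\log(2Z(s))\le$ | $H_2(\tau)\ge$ |
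|---|---|---|---|---|---|---|
| Haar | $d_{\rm c}$ | 6 | 0.07 | 0.55584 | 0.2528 | 0.2536 |
| Six states | $d_{\rm c}$ | 5 | 0.069 | 0.6439 | 0.2498 | 0.2510 |
| Haar | $d_{\rm loc}$ | 2 | 1/3 | 0.496 | 0.6322 | 0.6365 |
| Six states | $d_{\rm loc}$ | 3/2 | 0.27 | 0.7926 | 0.5776 | 0.5832 |

$\blacksquare$

Theorem 3 and Proposition 1 prove (2). For localized errors, six signal states suffice to reach the Hamming rate on the whole range $t\le n/4$. At $t=n/4$ this rate is about $0.189$ bits per qubit, whereas the Plotkin bound forces the rate of classical binary codes to zero [3].

### B. Large Alphabets

**Proposition 2.** *For every $q\ge2$, all sufficiently small $\tau>0$ are admissible for $d_{\rm c}$. So is every $\tau$ with*

$$0<\tau<\frac12-\sqrt{\frac{\log(2q)}{2(q-1)}} .$$

*Proof:* We use the Haar measure. By dominated convergence $Z(s)\to0$ as $s\to\infty$, which gives the first claim.

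For the second, note that $\Pr[F^2>y]=(1-y)^{q-1}\le e^{-(q-1)y}$ for $0\le y\le1$. Thus $\mathbb E\,e^{(q-1)F^2/2}\le2$. Since $sF\le(q-1)F^2/2+s^2/(2(q-1))$,

$$\log Z(s)\le-s+\frac{s^2}{2(q-1)}+\log2 .$$

With $s=(1-2\tau)(q-1)$, we obtain

$$2s\tau+\log(qZ(s))\le\log(2q)-\tfrac12(1-2\tau)^2(q-1)<0,$$

which implies both parts of (14). $\blacksquare$

For any fixed $\tau<1/2$ and all large $q$, the optimal rate against $\lfloor\tau n\rfloor$ coherent errors is therefore

$$\log q-H_q(\tau)=(1-\tau)\log q-O(1).$$

The Singleton bound limits classical codes to $(1-2\tau)\log q$. As $q\to\infty$, quantum symbols thus halve the redundancy.

### C. The Largest Correctable Fraction of Localized Errors

Let $\tau_q\triangleq\mathbb E[D/(1+D)]<1/2$, where $D$ is the trace distance between two independent Haar-random states. For qubits,

$$\tau_2=\int_0^1\frac{2x^2}{1+x}\,dx=2\log2-1\approx0.386 .$$

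**Proposition 3.** *Let $0<\tau<1$ and $t=\lfloor\tau n\rfloor$. If $\tau<\tau_q$, then product codes of positive rate correct $t$ localized errors with exponentially small error. If $\tau>\tau_q$ and $\epsilon<1/2$ is fixed, then for all large $n$,*

$$M_{\rm loc}(n,t,\epsilon)<\frac{\tau+\tau_q}{\tau-\tau_q}.$$

*Proof:*

*1) Achievability.* Choose a signal ensemble and $\xi>0$ with $\mathbb E\,d_{\rm loc}(a,b)\ge2\tau+2\xi$. By Hoeffding's inequality, $d_{\rm loc}(u,v)<2t+\xi n$ has probability at most $e^{-2\xi^2n}$. By (3), $\beta$ is also exponentially small. Apply Lemma 4 and Theorem 1 with $\eta=e^{-an}$, where $a>0$ is small enough. Then (7) allows exponentially large $M$, and the error is exponentially small.

*2) A close pair.* The distance $D(a,b)$ is a constant multiple of the Hilbert–Schmidt distance between $|a\rangle\langle a|$ and $|b\rangle\langle b|$. The kernel $e^{-r\|x-y\|}$ is positive definite on Euclidean space for every $r\ge0$ [24]. Hence

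$$k(a,b)\triangleq\frac1{1+D(a,b)}=\int_0^\infty e^{-r}e^{-rD(a,b)}\,dr$$

is positive definite. Its Haar average in either argument is $1-\tau_q$. For any probability measure $\lambda$, positivity on the difference between $\lambda$ and the Haar measure gives $\iint k\,d\lambda\,d\lambda\ge1-\tau_q$.

As in Plotkin's argument, apply this to the empirical distribution of each position in a code of size $M\ge2$. Some pair of codewords $u,v$ with different indices must satisfy

$$\sum_{i=1}^n\theta_i\le\frac M{M-1}\,n\tau_q,\qquad\theta_i\triangleq\frac{D(u_i,v_i)}{1+D(u_i,v_i)} .$$

If $M\ge(\tau+\tau_q)/(\tau-\tau_q)$, this sum is at most $n(\tau+\tau_q)/2$.

*3) The attack.* By the spectral theorem, there are unit vectors $w_i,w_i'$ with

$$|u_i\rangle\langle u_i|-|v_i\rangle\langle v_i|=D(u_i,v_i)\bigl(|w_i'\rangle\langle w_i'|-|w_i\rangle\langle w_i|\bigr).$$

Equivalently,

$$(1-\theta_i)|u_i\rangle\langle u_i|+\theta_i|w_i\rangle\langle w_i|=(1-\theta_i)|v_i\rangle\langle v_i|+\theta_i|w_i'\rangle\langle w_i'| .$$

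Replace each $u_i$ by $w_i$, or each $v_i$ by $w_i'$, independently with probability $\theta_i$. The two procedures produce the same state. By Hoeffding's inequality, each changes at most $t$ positions with probability $1-o(1)$. Adding the two success probabilities gives $2(1-\epsilon)(1-o(1))\le1$, which is false for large $n$. $\blacksquare$

## VI. Discussion

The perfect codes of [10] require exactly orthogonal spheres. For product codewords on the memoryless qubit depolarizing channel, that requirement leads back to classical perfect codes. With any fixed positive decoding error, the same spheres can be packed with density bounded away from zero, at every large blocklength and every radius up to $0.07n$. In this range, the optimal rate for classical messages under coherent adversarial errors equals the Hamming rate. Entangled codewords can add only $O(1)$ bits to what product states achieve.

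We do not claim that $0.07$ and $1/3$ are the largest fractions at which the Hamming rate is attained. Some restriction is necessary for product codewords, by Proposition 3. The optimal rate outside the admissible ranges is not determined here, and our converses for localized errors apply only to product codewords.

Two further questions remain. The bounds in Theorem 3(a) differ by a factor of about $1/\epsilon$, so it is open whether the density can tend to one while the error tends to zero for $t$ proportional to $n$. It is also open whether the Hamming rate can be reached by explicit codes with efficient decoders.
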